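# The Exact Growth Rate of Rényi Privacy Loss for $L_1$-Regularized ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

The ssADMM and mpADMM algorithms of Chen and Lee release only their final model, but their Rényi differential privacy (RDP) guarantees compose over all $T$ iterations. We determine how far these guarantees can be improved as $T\to\infty$. We consider a constant step size and nonnegative convex losses that are bounded at the origin and have bounded gradients. The matching lower bounds assume that the per-record gradient sensitivity is at most the gradient bound.

Let $\lambda$ be the $L_1$ coefficient, $\Delta$ the sensitivity of the averaged gradient, and $\alpha_*=1+\lambda/\Delta$. With full batches, the ratio of the worst-case privacy loss of ssADMM at order $\alpha$ to the composition bound tends to $0$ for $\alpha\le\alpha_*$, to $4(\alpha_*/\alpha)(1-\alpha_*/\alpha)$ for $\alpha_*\le\alpha\le2\alpha_*$, and to $1$ for $\alpha\ge2\alpha_*$. This holds in every dimension and needs no Lipschitz gradient. The same curve describes mpADMM at an explicit effective noise level. Under subsampling, as the sample size $n$ grows with $\alpha/\alpha_*$ and the other parameters fixed, the curve persists for batch sizes $m\gg\sqrt{n/\log n}$ and fails for $m\ll\sqrt{n/\log n}$.

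## 1 Introduction

A model trained on sensitive records is usually published once, after many passes over the data. For a dataset $D=(d_1,\dots,d_n)$, a sparse model is commonly obtained by solving

$$\min_{x\in\mathbb R^p}F_D(x):=\frac1n\sum_{i=1}^n f(x,d_i)+h(x),\qquad h(x)=\lambda\|x\|_1. \tag{1}$$

Chen and Lee [1] proposed two private ADMM algorithms for (1). The first, ssADMM, perturbs subsampled gradients. The second, mpADMM, perturbs the primal and dual variables after each epoch. Both are analyzed by composition, so their guarantees deteriorate linearly in $T$.

Hiding the intermediate iterates is known to stop this growth for smooth convex problems on bounded domains and for strongly convex problems. Problem (1) has neither a bounded domain nor strong convexity. Its regularizer pulls the iterate toward the origin with a force of constant size $\lambda$. We show that the benefit of this force depends on the Rényi order, and we compute the dependence exactly.

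Let $\Delta$ be the sensitivity of the averaged gradient and $\bar\sigma$ the noise level measured on the gradient. Define $\alpha_*=1+\lambda/\Delta$ and

$$r(\alpha)=\frac{\Delta^2}{2\bar\sigma^2}\times\begin{cases}0,&1<\alpha\le\alpha_*,\\ 4\alpha_*(1-\alpha_*/\alpha),&\alpha_*\le\alpha\le2\alpha_*,\\ \alpha,&\alpha\ge2\alpha_*.\end{cases}\tag{2}$$

The last branch is the cost of one Gaussian mechanism. The transitions can occur at moderate orders. For $n=40{,}000$, $n\Delta\in[1,2]$, and the values $\lambda\in\{10^{-4},10^{-3}\}$ used in [1], $\alpha_*$ lies between $3$ and $41$.

Our results assume a constant step size and the loss class of Section 3.2. The lower bounds also assume that $n\Delta$ is at most the gradient bound. The contributions are the following.

- For full-batch ssADMM and for mpADMM, the worst-case privacy loss of the released model is $r(\alpha)T+o(T)$. It is bounded in $T$ when $\alpha<\alpha_*$.
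- For full-batch ssADMM and $\alpha>2\alpha_*$, no analysis can improve composition by more than an additive constant. The example is a huberized SVM, one of the models trained in [1].
- We give upper and lower rates for mini-batches. They agree in the large-sample limit for $m\gg\sqrt{n/\log n}$, which includes the choice $m=\sqrt n$ in [1]. This scale is sharp.

The rates are explicit and independent of the dimension. The additive constants depend on the dimension and the other parameters, and we do not optimize them.

Section 2 reviews related work and Section 3 gives the setting. Section 4 presents the results and Section 5 concludes. The upper bound is proved in the appendix.

## 2 Related Work

Privacy amplification by iteration was introduced in [3]. Privacy losses that converge in $T$ were obtained for strongly convex objectives in [4] and for smooth convex losses on bounded domains in [5], and were sharpened in [6]. Weaker smoothness or convexity assumptions are treated in [7, 8], and composite losses in [9]. On unbounded domains, [10] allows non-convex losses with a strongly convex regularizer, and [11] obtains time-uniform total variation guarantees from Markov chain stability. For general non-convex losses, hiding the iterates may give no gain [12]. To our knowledge, the growth rate of the privacy loss for (1) has not been determined before.

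The algorithms of [1] build on stochastic ADMM [13]. Amplification by iteration has been proved for proximal ADMM [14] and for gradient ADMM with smooth losses [15]. These amplification results describe how later iterations protect an earlier use of a record. In our setting a record is reused throughout training.

A largest usable Rényi order is familiar from posterior sampling [16]. Indeed, $\alpha_*$ is the order at which the divergence of an exponential law of rate $\lambda$ from one of rate $\lambda+\Delta$ becomes infinite. This stationary calculation gives neither the growth rate beyond $\alpha_*$ nor the second transition at $2\alpha_*$.

Our lower bound compares random walks with different drifts, as in [5]. Our upper bound uses path costs and time changes in the manner of Freidlin–Wentzell theory [17]. Its main new step, Lemma 2, shows that no convex problem in higher dimension has a larger rate than the one-dimensional example.

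## 3 Preliminaries

Datasets are *neighboring*, written $D\sim D'$, if they differ in one record. The Euclidean norm is $\|\cdot\|$. The letter $K$ denotes positive constants that may change from line to line. They may depend on all fixed parameters, including $p$, $n$, $m$ and the Rényi orders. They never depend on $T$, the loss, or the data.

### 3.1 Rényi Differential Privacy

For laws $P,Q$ with densities $\varphi,\varphi'$ and $\alpha>1$, let

$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int\varphi^\alpha(\varphi')^{1-\alpha}.$$

An algorithm is $(\alpha,\epsilon)$-RDP if its output laws on neighboring datasets have divergence at most $\epsilon$. Adding $\mathcal N(0,\sigma^2I)$ to a query of sensitivity $\Delta$ costs $\alpha\Delta^2/(2\sigma^2)$, and costs add under composition [2].

We write $\beta=\alpha/(\alpha-1)$. Hölder's inequality gives the following standard bound for any real statistic $X$:

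$$D_\alpha(P\|Q)\ge\beta\log\mathbb E_Pe^{X/\beta}-\log\mathbb E_Qe^{X}.\tag{3}$$

### 3.2 Regularized Empirical Risk Minimization

We make the following assumptions.

- **Convexity and differentiability.** Each $f(\cdot,d)$ is convex and continuously differentiable.
- **Bounded gradient.** $\|\nabla f(x,d)\|\le C$.
- **Sensitivity.** $\|\nabla f(x,d)-\nabla f(x,d')\|\le S$. We set $\Delta=S/n$.
- **Nonnegativity.** $f\ge0$ and $f(0,d)\le1$.
- **Regularizer.** $h$ is convex and Lipschitz, $h(0)=0$, and $h(x)\ge\lambda\|x\|$ with $\lambda>0$.

The first two are assumed in [1], whose privacy proofs use $C$ only through the sensitivity bound $S=2C$. The fourth holds for the logistic and huberized hinge losses. The fifth holds for $\lambda$ times the $L_1$ or nuclear norm. For a batch $B$, let $f_B$ be its average loss and $F_B=f_B+h$.

### 3.3 Stochastic ADMM

Fix $\eta,\rho,\sigma>0$, let $\tau=(\rho+1/\eta)^{-1}$, and initialize all variables at zero. Given a gradient estimate $\tilde g_k$, one iteration computes

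$$\begin{aligned}\hat x^{k+1}&=\tau(-\tilde g_k-y^k+\rho z^k+x^k/\eta),\\ \hat z^{k+1}&=\operatorname{prox}_{h/\rho}(\hat x^{k+1}+y^k/\rho),\\ \hat y^{k+1}&=y^k+\rho(\hat x^{k+1}-\hat z^{k+1}).\end{aligned}\tag{4}$$

Let $\Gamma_0,\Gamma_1,\dots$ be independent standard Gaussian vectors.

In **ssADMM**, $B_k$ is a fresh uniform batch of $m$ distinct records and $\tilde g_k=\nabla f_{B_k}(x^k)+\sigma\Gamma_k$. The hatted variables form the next state. We set $\bar\sigma=\sigma$.

In **mpADMM**, $m=n$ and $\tilde g_k=\nabla f_D(x^k)$. The next state is the hatted triple plus $\sigma\Gamma_k$, where $\Gamma_k\in\mathbb R^{3p}$. We set $\bar\sigma=\sigma\sqrt{\eta^{-2}+\rho^2}$.

Both algorithms release $x^T$.

**Definition 1.** The worst-case privacy loss $\epsilon_\alpha(T)$ is the supremum of $D_\alpha(x^T(D)\|x^T(D'))$ over all losses satisfying Section 3.2 and all $D\sim D'$.

Two numbers measure the effect of subsampling:

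$$\chi=\frac{S}{\sigma\sqrt m},\qquad\vartheta=\frac{S^2}{\sigma^2m^2\log(en/m)}\qquad\text{if }m<n.$$

If $m=n$, we set $\chi=\vartheta=0$. We also write $q=m/n$.

## 4 Privacy Loss of the Released Model

### 4.1 A common form of the two algorithms

Let $v^k=\tau(x^k/\eta+\rho z^k)$. Put $\xi_k=1+\|\Gamma_{k-2}\|+\|\Gamma_{k-1}\|+\|\Gamma_k\|$, with $\Gamma_j=0$ for $j<0$.

We measure primal vectors in units of $\tau$, replacing $f$ and $h$ by $f(\tau\,\cdot)/\tau$ and $h(\tau\,\cdot)/\tau$. This preserves $C$, $S$, $\lambda$ and all divergences, and it leaves $f(0,d)\le K$.

**Lemma 1.** In these units, both algorithms satisfy

$$v^{k+1}=v^k-g_k+\bar\sigma A\Gamma_k,\qquad g_k=\nabla f_{B_k}(x^k)+\hat y^{k+1},\tag{5}$$

where $A$ is a fixed matrix with $AA^\top=I_p$ and $\hat y^{k+1}\in\partial h(\hat z^{k+1})$. Moreover:

(a) $\|x^k-v^k\|+\|\hat z^{k+1}-v^k\|\le K\xi_k$.

(b) $\|g_k\|\le K$, and $F_{B_k}(w)\ge F_{B_k}(v^k)+\langle g_k,w-v^k\rangle-K\xi_k$ for all $w$.

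(c) Given the past and $B_k$, the vector $x^{k+1}$ equals its conditional mean plus a fixed linear image of $\Gamma_k$. Its covariance is a positive multiple of $I_p$, and its mean is within $K(1+\|\Gamma_{k-1}\|)$ of $v^k$.

*Proof.* We compute in the original units. Optimality of the proximal step gives $\hat y^{k+1}\in\partial h(\hat z^{k+1})$, so $\hat y^{k+1}$ is bounded. By (4), $\hat x^{k+1}=v^k-\tau(\tilde g_k+y^k)$, which gives (c). Also,

$$\tau(\hat x^{k+1}/\eta+\rho\hat z^{k+1})=\hat x^{k+1}-\tau(\hat y^{k+1}-y^k)=v^k-\tau(\tilde g_k+\hat y^{k+1}).$$

In mpADMM, the perturbations of $x$ and $z$ add a Gaussian of covariance $\tau^2\bar\sigma^2I_p$ to this vector. This proves (5).

Part (a) follows from $x^k-v^k=\tau\rho(x^k-z^k)$ and $\hat x^{k+1}-\hat z^{k+1}=(\hat y^{k+1}-y^k)/\rho$. For (b), write the subgradient inequalities for $f_{B_k}$ at $x^k$ and for $h$ at $\hat z^{k+1}$. Then use (a) and Lipschitz continuity to move both base points to $v^k$. ∎

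### 4.2 Lower bound

**Theorem 1.** Let $h=\lambda\|\cdot\|_1$ and $S\le C$. Put $\alpha_-=\alpha(1+\vartheta)/(1+\alpha\vartheta)$. For both algorithms,

$$\epsilon_\alpha(T)\ge\frac{r(\alpha_-)}{1+\vartheta}\,T-\log T-K.$$

The term $\log T$ can be dropped if $\alpha_->2\alpha_*$. For ssADMM with $\alpha\ge2m(1+\lambda/S)$, we also have

$$\epsilon_\alpha(T)\ge\Big(\frac{\alpha S^2}{2m^2\sigma^2}-\beta\log\frac nm\Big)T-\log T-K.\tag{6}$$

*Proof.* Use the huberized hinge loss of [1], with smoothing parameter $1/2$, and two kinds of record. A *null* record has feature vector zero and constant loss $1$. An *active* record has feature vector $Se_1$ and label $-1$. Its loss depends only on $x_1$, and its derivative lies in $[0,S]$ and equals $S$ for $x_1\ge0$. The assumptions hold. From now on all quantities refer to the first coordinate.

By Lemma 1, $|x^T-v^{T-2}|\le K(1+\|\Gamma_{T-2}\|+\|\Gamma_{T-1}\|)$, and this bound is independent of $v^{T-2}$. For fixed $\theta>0$, the moments $\mathbb Ee^{\theta x^T}$ and $\mathbb Ee^{\theta v^{T-2}}$ therefore agree up to constant factors.

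Let $D$ consist of null records, and let $D'$ have one of them replaced by an active record. On $D$ we always have $g_k\le\lambda$, so

$$\beta\log\mathbb E_De^{\theta v^k/\beta}\ge k\Big(\frac{\bar\sigma^2\theta^2}{2\beta}-\lambda\theta\Big).$$

On $D'$, let $\iota_k$ indicate that the changed record is sampled. If $x^k$ and $\hat z^{k+1}$ are both positive, then $g_k=\lambda+S\iota_k/m$. Otherwise Lemma 1(a) gives $v^{k+1}\le K\xi_k$.

For $m<n$ we have

$$\log\mathbb Ee^{-\theta S\iota_k/m}\le-\theta\Delta+\frac{qS^2\theta^2}{2m^2}\le-\theta\Delta+\frac{\vartheta\bar\sigma^2\theta^2}2,$$

because $q\log(e/q)\le1$. For $m=n$, the left side is $-\theta\Delta$. Hence

$$\mathbb E_{D'}e^{\theta v^{k+1}}\le e^{\Lambda}\,\mathbb E_{D'}e^{\theta v^k}+K,\qquad\Lambda=\frac{(1+\vartheta)\bar\sigma^2\theta^2}2-(\lambda+\Delta)\theta.$$

The moment at time $k$ is thus at most $Ke^{k\Lambda}$ if $\Lambda>0$, and at most $K(k+1)$ if $\Lambda=0$.

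We may assume $\alpha_->\alpha_*$, since otherwise $r(\alpha_-)=0$. Choose $\theta=\theta_1/(1+\vartheta)$, where $\theta_1=\max(2\alpha_*,\alpha_-)\Delta/\bar\sigma^2$. Then $\Lambda\ge0$, with strict inequality if $\alpha_->2\alpha_*$. Apply (3) with $X=\theta x^T$. The coefficient of $T$ is

$$\frac1{1+\vartheta}\Big(\Delta\theta_1-\frac{\bar\sigma^2\theta_1^2}{2\alpha_-}\Big)=\frac{r(\alpha_-)}{1+\vartheta}.$$

For (6), let $D'$ consist of active records, and let $D$ have one of them replaced by a null record. On $D$ we have $g_k\le\lambda+S-S\iota_k/m$. Keeping only the event that every $\iota_k$ equals $1$ gives

$$\beta\log\mathbb E_De^{\theta v^k/\beta}\ge k\Big(\frac{\sigma^2\theta^2}{2\beta}-(\lambda+S-S/m)\theta+\beta\log q\Big).$$

On $D'$ the same recursion holds with $\Lambda=\sigma^2\theta^2/2-(\lambda+S)\theta$. Take $\theta=\alpha S/(m\sigma^2)$, for which $\Lambda\ge0$, and apply (3). ∎

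### 4.3 Upper bound

To bound the divergence, we must show that a run on $D'$ can reach any output of a run on $D$ with comparable probability. Composition makes the second run copy the first step by step. Since only the endpoint is released, the second run can instead wait near the origin and then follow the same route $\kappa$ times faster.

The next lemma bounds the cost of doing so. In it, $V$ is the velocity along the route, $g$ is a subgradient of $F_D$, and $g+\delta$ is the corresponding subgradient of $F_{D'}$. Put $a=\Delta/\lambda$ and $c=1+a$.

**Lemma 2.** Let $\alpha_*\le\alpha\le2\alpha_*$, and define $\kappa\in[1,c]$ by $2/\beta=1/\kappa+1/c$. There are $\mu,\nu_1,\nu_2\ge0$ with $\nu_1\Delta^2-\nu_2\lambda^2=2\bar\sigma^2r(\alpha)$ such that, for all $V,g,\delta\in\mathbb R^p$,

$$\frac{\|\kappa V+g+\delta\|^2}{\kappa}-\beta\|V+g\|^2\le2\mu\langle V,\delta-ag\rangle+\nu_1\|\delta\|^2-\nu_2\|g\|^2.\tag{7}$$

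*Proof.* The range of $\alpha$ corresponds to $2c/(c+1)\le\beta\le c$, so $\kappa\in[1,c]$. Set

$$\mu=\min\Big\{1,\frac{2(\kappa-1)}a\Big\},\qquad\nu_1=\frac{c(2-\mu)}{\kappa a},\qquad\nu_2=\frac c\kappa\big(2(\kappa-1)-\mu a\big).$$

These are nonnegative, and

$$\nu_1\Delta^2-\nu_2\lambda^2=2\lambda^2c\,(c/\kappa-1)=4\Delta^2\alpha_*(1-\alpha_*/\alpha).$$

Let $b=(1-\mu)a=\max(0,c+1-2\kappa)$, and put $X=\kappa V/c$ and $Y=\delta/a$. Expanding, and using $\beta(c+\kappa)=2c\kappa$, shows that the right side of (7) minus the left side equals

$$\frac c\kappa\Big[b\|X-Y\|^2+\frac ac\|Y-g\|^2-(b-c+\beta)\|X-g\|^2\Big].$$

By Cauchy–Schwarz and $b\le a$, the first two terms in the bracket sum to at least $\frac{b}{1+c}\|X-g\|^2$. It remains to check that $bc/(1+c)\le c-\beta$, or equivalently

$$b(c+\kappa)\le(1+c)(c-\kappa).$$

This is clear if $b=0$. If $b=c+1-2\kappa$, the left side minus the right side is $2\kappa(1-\kappa)\le0$. ∎

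The inner product in (7) can be positive at individual times. However, it is the derivative of $F_{D'}-cF_D$ along the route, and the regularizer makes this function bounded above. The regularizer also keeps $\|g\|$ from falling much below $\lambda$ far from the origin. Neither fact depends on the dimension.

**Theorem 2.** Let $h$ and $S$ be as in Section 3.2. If $m<n$, assume $\chi\le1$, $9\alpha\vartheta<1$ and $\Delta\le\lambda$. Put

$$\alpha_+=1+(\alpha-1)\frac{1+36\chi}{1-9\alpha\vartheta}.$$

For both algorithms and every $\alpha_1>\alpha_+$ with $\alpha_1\ge\alpha_*$,

$$\epsilon_\alpha(T)\le\frac{r(\alpha_1)}{1-9\vartheta}\,T+K\qquad\text{for all }T.$$

*Proof.* See Appendix A. ∎

### 4.4 The exact rate

**Theorem 3.** Let $h=\lambda\|\cdot\|_1$ and $S\le C$. For ssADMM with $m=n$ and for mpADMM, in every dimension and for every $\alpha>1$,

$$\lim_{T\to\infty}\epsilon_\alpha(T)/T=r(\alpha).$$

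If $\alpha<\alpha_*$, then $\sup_T\epsilon_\alpha(T)<\infty$. For ssADMM with $m=n$ and $\alpha>2\alpha_*$,

$$\frac{\alpha\Delta^2}{2\sigma^2}T-K\le\epsilon_\alpha(T)\le\frac{\alpha\Delta^2}{2\sigma^2}T.$$

*Proof.* Here $\alpha_-=\alpha_+=\alpha$. In Theorem 2, take $\alpha_1=\alpha_*$ if $\alpha<\alpha_*$, and otherwise let $\alpha_1\downarrow\alpha$. Theorem 1 gives the lower bounds. The last upper bound is composition. ∎

For mpADMM, the argument of [1] charges $\alpha(2+\rho^2)\tau^2\Delta^2/(2\sigma^2)$ per epoch. Here we use the sensitivity $\tau\Delta$ of the $x$-update, since the formula displayed in [1] omits a factor $\eta$. Even for $\alpha\ge2\alpha_*$, this exceeds the true rate by the factor

$$(2+\rho^2)\,\frac{1+\eta^2\rho^2}{(1+\eta\rho)^2}>1.$$

**Theorem 4.** Consider ssADMM with $h=\lambda\|\cdot\|_1$ and $S\le C$. Let $n\to\infty$ with $m=m(n)$ and $\alpha=t\alpha_*$, keeping $t>0$ and all other parameters fixed. Let $R_n^-$ and $R_n^+$ be the lower and upper limits, as $T\to\infty$, of $2\sigma^2\epsilon_\alpha(T)/(\alpha\Delta^2T)$.

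(a) If $m^2\log n/n\to\infty$, then both tend to $0$ for $t\le1$, to $4(t-1)/t^2$ for $1\le t\le2$, and to $1$ for $t\ge2$.

(b) If $m^2\log n/n\to0$, then both tend to infinity for every $t>0$.

*Proof.* We have $\alpha=\Theta(n)$. In case (a), $\chi\to0$ and $\alpha\vartheta\to0$, so $\alpha_\pm/\alpha\to1$. Theorems 1 and 2 give the claim. In case (b), bound (6) applies for large $n$. Its coefficient of $T$ is $\Theta(n/m^2)-O(\log n)\to\infty$, whereas $\alpha\Delta^2\to0$. ∎

## 5 Conclusions

For nonnegative convex losses and a constant step size, an $L_1$ penalty produces two transitions in the privacy loss of the released model. With full batches, the loss is bounded below the order $1+\lambda/\Delta$, and it grows at the full Gaussian rate above twice that order. Formula (2) gives the rate in between.

Our bounds match when $S\le C$. If one uses only the generic sensitivity $S=2C$, they place the full-batch rate between the values of (2) at $\Delta=C/n$ and at $\Delta=2C/n$. We have not determined the exact rate for that class, or for decreasing step sizes. A numerical accountant for finite $T$ would also need good values of the additive constants.

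## A Proof of Theorem 2

We convert the probability of an output on $D$ into a path of small cost. We then transfer the path to $D'$ and convert it back into a lower bound on the output density. We use five standard facts.

- **(F1)** If a set has standard Gaussian measure at least $1/2$, the points at distance at least $t$ from it have measure at most $e^{-t^2/2}$ [18].
- **(F2)** The probability that $j$ independent draws from a law $\pi_0$ on a finite set have empirical law $\pi$ is at most $e^{-j\mathrm{KL}(\pi\|\pi_0)}$ [19].
- **(F3)** For convex Lipschitz $\Phi$, the inclusion $\dot\psi\in-\partial\Phi(\psi)$ has an absolutely continuous solution from every starting point. Along any absolutely continuous $\psi$, at almost every time, $(\Phi\circ\psi)'=\langle g,\dot\psi\rangle$ for all $g\in\partial\Phi(\psi)$ [20].
- **(F4)** Say that a random vector $X$ has *variance proxy* $s^2$ under $\pi_0$ if $\log\mathbb E_{\pi_0}e^{\langle\theta,X-\mathbb E_{\pi_0}X\rangle}\le s^2\|\theta\|^2/2$ for all $\theta$. Then $\|\mathbb E_\pi X-\mathbb E_{\pi_0}X\|^2\le2s^2\mathrm{KL}(\pi\|\pi_0)$ for every $\pi$ [18].
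- **(F5)** The mean of $m$ draws without replacement from numbers in an interval of length $S$ has variance proxy $S^2/(4m)$. Any variable with values in $[-1,1]$ has variance proxy $1$ [21].

Fix $D\sim D'$ and put

$$\beta_1=\frac{\alpha_1}{\alpha_1-1},\qquad\bar\beta=\frac{\beta_1+36\chi(\beta_1-1)}{1-9\vartheta},\qquad\bar r=\frac{r(\alpha_1)}{1-9\vartheta}.$$

The condition $\alpha_1>\alpha_+$ is equivalent to $\bar\beta<\beta$. Below, $N\ge2$ is a scale parameter on which the constants $K$ do not depend.

### A.1 Returns to the origin

The first lemma is a drift estimate in the style of [22].

**Lemma 3.** There is a constant $R$ such that, on any dataset and for all $t\ge L\ge0$ and $s\ge0$,

$$\Pr(\|v^t\|>s)\le Ke^{-s/K},\qquad\Pr(\|v^k\|>R\text{ for all }t-L\le k\le t)\le Ke^{-L/K}.$$

*Proof.* Lemma 1(b) at $w=0$ gives $\langle g_k,v^k\rangle\ge\lambda\|v^k\|-K\xi_k$. We use the inequality $\|v+w\|\le\|v\|+\langle v,w\rangle/\|v\|+\|w\|^2/(2\|v\|)$. When $\|v^k\|>R$, it yields

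$$\|v^{k+1}\|\le\|v^k\|-\lambda+\bar\sigma Z_k+K\xi_k^2/R,\qquad Z_k=\langle v^k/\|v^k\|,A\Gamma_k\rangle.$$

The $Z_k$ are independent standard Gaussians, if we use any fixed unit vector when $v^k=0$.

Suppose that $\|v^t\|>R$, and let $j<t$ be the last time with $\|v^j\|\le R$. Then $\|v^t\|\le R+Y_j$, where

$$Y_j=K\xi_j+\sum_{j<k<t}\big(-\lambda+\bar\sigma Z_k+K\xi_k^2/R\big).$$

Choose $\theta>0$ small and then $R$ large. Hölder's inequality, applied to the three random parts of $Y_j$, gives $\mathbb Ee^{\theta Y_j}\le Ke^{-\theta\lambda(t-j)/2}$ for each fixed $j$. Both claims follow from Markov's inequality and summation over $j$. ∎

### A.2 Controlled paths

For $m<n$ we generate a batch as follows. Draw a uniform ordered $m$-tuple of distinct unchanged records and an independent $\iota\sim\mathrm{Bernoulli}(q)$. If $\iota=1$, replace the last entry by the changed record. The result is a uniform batch. Let $\Omega$ be the finite set of such draws and $\pi_0$ their law. For $m=n$, let $\Omega$ be a single point.

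On a given dataset, write $F_\omega$ for the batch objective of a draw $\omega$, and put $F_\pi=\sum_\omega\pi(\omega)F_\omega$.

A *controlled path* on $[0,L]$ consists of an absolutely continuous $\psi$, a control $u\in L^2$, and laws $\pi_t$ on $\Omega$, such that

$$G(t):=u(t)-\dot\psi(t)\in\partial F_{\pi_t}(\psi(t))\quad\text{for almost every }t.$$

Its *cost* is $\int_0^L\big[\|u\|^2/(2\bar\sigma^2)+\mathrm{KL}(\pi_t\|\pi_0)\big]dt$.

**Lemma 4.** Consider $L$ consecutive iterations, indexed from $0$, with draws $\omega_k$. Consider also a controlled path on $[0,L]$ for the same dataset. Suppose that $L$, the cost, and $\sum_{k<L}\xi_k^2$ are at most $KN$. Suppose that the quantities

$$v^0-\psi(0),\qquad M_k:=\bar\sigma\sum_{j<k}A\Gamma_j-\int_0^ku,\qquad\sum_{j<k}\mathbf 1\{\omega_j=\omega\}-\int_0^k\pi_t(\omega)\,dt$$

have norm at most $K\sqrt N$ for all $k\le L$ and all $\omega$. Then $\|v^L-\psi(L)\|\le KN^{3/4}$.

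*Proof.* Put $E_k=v^k-\psi(k)-M_k$. By (5),

$$E_{k+1}-E_k=-\int_k^{k+1}(g_k-G(t))\,dt,$$

and the integrand is bounded. By Cauchy–Schwarz, both $\psi$ and the sequence $(v^k)$ have total length at most $KN$. Expanding the squares and summing gives, with $k=\lfloor t\rfloor$,

$$\|E_L\|^2\le KN^{3/2}-2\int_0^L\langle v^k-\psi(t),g_k-G(t)\rangle\,dt.$$

By Lemma 1(b) and the subgradient inequality for $G(t)$, the inner product is at least

$$\sum_\omega\big(\mathbf 1\{\omega_k=\omega\}-\pi_t(\omega)\big)\big(F_\omega(v^k)-F_\omega(\psi(t))\big)-K\xi_k.$$

In each summand, the first factor has a primitive bounded by $K\sqrt N$. The second factor has supremum and total variation at most $KN$. Integration by parts therefore gives $\|E_L\|^2\le KN^{3/2}$. ∎

### A.3 Changing the dataset

**Lemma 5.** Suppose that a controlled path for $D$ starts at $0$ and has duration $L\le KN$ and cost $J\le KN$. Then there is a controlled path for $D'$ with the same endpoint that starts within $\sqrt N$ of the origin. Its duration is at most $L$, and its cost is at most $\bar\beta J+\bar rL+KN^{3/4}$.

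*Proof.* Keep only the part of the path after the last time at which $\|\psi\|\le\sqrt N$. Let $\ell$ be its duration. All integrals below are over this part, and $|\cdot|_2$ is its $L^2$ norm. Define

$$V=\dot\psi,\qquad w=\mathbb E_{\pi_t}\nabla f_B(\psi)-\nabla f_D(\psi),\qquad g=G-w,\qquad\delta=\nabla f_{D'}(\psi)-\nabla f_D(\psi).$$

Then $u=V+g+w$, $g\in\partial F_D(\psi)$, $g+\delta\in\partial F_{D'}(\psi)$, and $\|\delta\|\le\Delta$.

Convexity gives $\langle g,\psi\rangle\ge\lambda\|\psi\|-K$. We also have $F_D\ge0$, and

$$F_{D'}(x)-F_D(x)\le\Delta\|x\|+K\le aF_D(x)+K.$$

The retained path starts within $\sqrt N$ of the origin and then stays outside that ball. Together with (F3), these bounds give

$$|g|_2^2\ge\lambda^2\ell-K\sqrt N,\qquad\int\langle V,g\rangle\ge-K\sqrt N,\qquad\int\langle V,\delta-ag\rangle\le K\sqrt N.\tag{8}$$

*Choice of batch laws.* If $m=n$, put $\pi_t'=\pi_0$. The vectors $w$ and $\zeta$ used below are then zero.

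If $m<n$, let $\pi'_t$ keep the law of the tuple under $\pi_t$ and make $\iota$ an independent $\mathrm{Bernoulli}(q)$ variable. By the chain rule,

$$\mathrm{KL}(\pi_t\|\pi_0)=\mathrm{KL}(\pi_t'\|\pi_0)+\mathrm{KL}(\pi_t\|\pi_t').\tag{9}$$

Let $\zeta=(\mathbb E_{\pi'_t}-\mathbb E_{\pi_t})\nabla f_B(\psi)$, computed on $D$. We claim that

$$\|w\|^2\le2\bar\sigma^2\chi^2\,\mathrm{KL}(\pi_t\|\pi_0),\qquad\|\zeta\|^2\le18\bar\sigma^2\vartheta\,\mathrm{KL}(\pi_t\|\pi'_t).\tag{10}$$

The first bound follows from (F4) and (F5). For the second, the tuple has the same law under $\pi_t$ and $\pi_t'$, so only the replacement of its last entry contributes to $\zeta$. The projection of this contribution on any unit vector has the form $(S/m)\iota Z$ with $|Z|\le1$.

Under $\pi'_t$, the centered log-moment generating function of $\iota Z$ at $\theta$ is at most $\min\{q\theta^2e^{|\theta|}/2,\,2|\theta|\}$. Splitting at $|\theta|=\frac12\log(1/q)$ bounds this by $4\theta^2/\log(1/q)$. With (F5), $\iota Z$ has variance proxy $\min\{1,8/\log(1/q)\}\le9/\log(e/q)$. Now (F4) proves (10).

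*Choice of speed.* If $\alpha_1\le2\alpha_*$, take $\kappa$ from Lemma 2 at order $\alpha_1$. Otherwise take $\kappa=1$.

Traverse $\psi$ at $\kappa$ times its original speed, using the laws $\pi'_t$ and the control $\tilde u+\zeta$, where $\tilde u=\kappa V+g+\delta+w$. This is a controlled path for $D'$. Indeed, $\iota$ has mean $q$ under $\pi_t'$, so changing the dataset changes the mean batch gradient by exactly $\delta$.

For $m<n$ we have $\|\tilde u+\zeta\|^2\le\|\tilde u\|^2/(1-9\vartheta)+\|\zeta\|^2/(9\vartheta)$. By (9) and (10), the new cost $J'$ satisfies

$$(1-9\vartheta)J'\le\frac{|\tilde u|_2^2}{2\bar\sigma^2\kappa}+\int\mathrm{KL}(\pi_t\|\pi_0).\tag{11}$$

For $m=n$, (11) is an equality.

If $\alpha_1>2\alpha_*$, then $\|\tilde u\|^2=\|u+\delta\|^2\le\beta_1\|u\|^2+\alpha_1\Delta^2$, and (11) proves the lemma.

Otherwise, expand in $w$ and drop the nonpositive term $(1/\kappa-\beta_1)|w|_2^2$. Lemma 2 and (8) give

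$$\frac{|\tilde u|_2^2}\kappa-\beta_1|u|_2^2\le2\bar\sigma^2r(\alpha_1)\ell+K\sqrt N+2|w|_2|H|_2,\tag{12}$$

where $H=-(\beta_1-1)(V+g)-(1-1/\kappa)g+\delta/\kappa$. If $m=n$, the last term vanishes and we are done.

If $m<n$, put $U^2=2\bar\sigma^2J$. By (10), $|w|_2\le\chi U$, so $|V+g|_2\le2U$. By (8), both $|g|_2$ and $\lambda\sqrt\ell$ are at most $2U+KN^{1/4}$. Since $\beta_1,\kappa\le1+a$, it follows that $|H|_2\le6aU+KN^{1/4}$.

Finally, $a\le1$ gives $\beta_1-1\ge a/(a+2)\ge a/3$. The last term of (12) is therefore at most $36\chi(\beta_1-1)U^2+KN^{3/4}$. Substitution in (11) completes the proof. ∎

### A.4 Comparing the output densities

Let $\varphi$ and $\varphi'$ be the densities of $x^T$ on $D$ and $D'$. Define

$$I(x)=-\log\Pr\nolimits_D(\|x^T-x\|\le1).$$

A Gaussian density of fixed covariance, evaluated at $x$, is at most $K$ times its integral over the unit ball around $x$. This follows by pairing the points $x+w$ and $x-w$. Lemmas 1(c) and 3 thus give

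$$\varphi(x)\le Ke^{-I(x)},\qquad I(x)\ge\|x\|/K-K.\tag{13}$$

**Lemma 6.** Fix $K_1>0$. If $T$ exceeds a constant and $I(x)\le K_1T$, then

$$-\log\varphi'(x)\le\bar\beta I(x)+\bar rT+K(I(x)+2)^{3/4}.$$

*Proof.* Write $I=I(x)$ and $N=I+2$.

*Step 1: a path for $D$.* Consider the last $\min(T,\lceil KN\rceil)$ iterations. By Lemma 3 and a chi-square tail bound, the following holds outside an event of probability $e^{-I}/2$: the sequence $v^k$ visits the ball of radius $R$ in this window, and the sum of $\xi_k^2$ over the window is at most $KN$. Hence, for some $L\le\min(T,KN)$, the event

$$\mathcal E=\Big\{\|v^{T-L}\|\le R,\ \ \sum\xi_k^2\le KN,\ \ \|x^T-x\|\le1\Big\}$$

has probability at least $e^{-I}/(KN)$.

Divide the last $L$ iterations into at most $K\sqrt N$ blocks of length at most $\lceil\sqrt N\rceil$. The list of empirical laws of the draws in these blocks has at most $e^{K\sqrt N\log N}$ possible values. Choose the value most likely to occur together with $\mathcal E$, and regard it as a piecewise constant function $\pi_t$.

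By (F2) and averaging, we can fix the history before time $T-L$, and a sequence of draws with these empirical laws, with the following property. The set of $(\Gamma_{T-L},\dots,\Gamma_{T-1})$ that realize $\mathcal E$ has Gaussian measure at least $e^{-J_0}$, where

$$J_0=I-\int\mathrm{KL}(\pi_t\|\pi_0)\,dt+K\sqrt N\log N.$$

By Kolmogorov's maximal inequality, the noise sequences for which all partial sums of $A\Gamma_k$ have norm at most $K\sqrt N$ form a set of measure at least $1/2$. By (F1), some sequence realizing $\mathcal E$ differs from a member of this set by a sequence $(s_k)$ of Euclidean norm at most $\sqrt{2J_0}+1$.

Set $u=\bar\sigma As_k$ on the corresponding unit intervals. Applying (F3) on each interval gives a controlled path from $0$ with these $u$ and $\pi_t$. Its cost is at most $I+K\sqrt N\log N$. On $\mathcal E$ we have $\|x^T-v^T\|\le K\sqrt N$, so Lemma 4 places the endpoint of the path within $KN^{3/4}$ of $x$.

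*Step 2: a path for $D'$.* Apply Lemma 5. The resulting path has cost and duration at most $KN$.

Let $M=\lceil N^{3/4}\rceil$. Since $N\le KT$, we have $M+1\le T/2$ for large $T$. Speed up the path by the factor $T/(T-M-1)\le1+KN^{-1/4}$, keeping its subgradients and batch laws. This adds at most $KN^{3/4}$ to its cost.

Delete an initial piece of duration less than one so that the duration is an integer $L'\le T-M-1$. The path now starts within $K\sqrt N$ of the origin, and its cost satisfies

$$J'\le\bar\beta I+\bar rT+KN^{3/4}.$$

*Step 3: following the path.* Let $u'$ and $\pi_t'$ be its control and batch laws. Run the algorithm on $D'$, and change the law of the $L'$ iterations ending at time $T-M-1$. In the $k$th of these, shift $\Gamma_k$ by $A^\top\int_k^{k+1}u'/\bar\sigma$ and draw $\omega_k$ from $\int_k^{k+1}\pi'_t\,dt$.

Under the new law, the log-likelihood ratio has mean at most $J'$, by convexity. Its variance is at most $KN$: the Gaussian part contributes at most $2J'$, and each draw from $\Omega$ contributes at most $K$.

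Now apply Lemma 3 at the start of this window, together with the inequalities of Markov, Chebyshev and Kolmogorov. With probability at least $1/2$ under the new law, all hypotheses of Lemma 4 hold and the log-likelihood ratio is at most $J'+K\sqrt N$. Under the original law, therefore,

$$\Pr\nolimits_{D'}\big(\|v^{T-M-1}-x\|\le KN^{3/4}\big)\ge\tfrac12e^{-J'-K\sqrt N}.$$

On this event, mark $M$ equally spaced targets on the segment from $v^{T-M-1}$ to $x$, ending at $x$. Their spacing is at most $K$. Let $K_0$ bound $\|g_k\|$, and suppose that $v^k$ is within $K_0+1$ of the previous target or is the start of the segment.

With conditional probability at least $1/K$, we have $\|\Gamma_k\|\le K$ and $v^k+\bar\sigma A\Gamma_k$ is within $1$ of the next target. By (5), $v^{k+1}$ is then within $K_0+1$ of that target. Thus, with conditional probability at least $e^{-KM}$, both $\|v^{T-1}-x\|\le K$ and $\|\Gamma_{T-2}\|\le K$.

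By Lemma 1(c), the conditional density of $x^T$ at $x$ is then at least $1/K$. Multiplying the three bounds proves the lemma. ∎

### A.5 Completing the proof

Composition at order $2\alpha-1$ gives $\int\varphi^{2\alpha-1}(\varphi')^{2-2\alpha}\le e^{KT}$. By (13), $\int_{I>K_1T}\varphi\le Ke^{-K_1T/2}$. For a sufficiently large constant $K_1$, Cauchy–Schwarz therefore yields

$$\int_{I>K_1T}\varphi^\alpha(\varphi')^{1-\alpha}\le K.$$

On the remaining set, for $T$ larger than a constant, Lemma 6 and (13) give

$$\varphi^\alpha(\varphi')^{1-\alpha}\le K\exp\Big((\alpha-1)\big[\bar rT-(\beta-\bar\beta)I+K(I+2)^{3/4}\big]\Big).$$

Since $\bar\beta<\beta$, the right side is at most $Ke^{(\alpha-1)\bar rT}e^{-I/K}$. By (13), its integral is at most $Ke^{(\alpha-1)\bar rT}$. Hence $\epsilon_\alpha(T)\le\bar rT+K$. The finitely many smaller values of $T$ are covered by composition. ∎
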